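# Learning to Classify with Redundant Features under Adversarial Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract** Dekel, Shamir and Xiao learn linear classifiers from complete data so as to withstand the adversarial deletion of $N$ out of $n$ features at classification time. Their motivation is feature redundancy: any $k$ features suffice to separate the classes. Their guarantees give small risk only when one weight vector serves all deletion patterns at once. We determine how far the guarantees extend under redundancy alone, for unit feature values, noise-free labels, separators without a bias term and $k\le n-N$. With features and weights in $[-1,1]$, let every $k$ features separate the data with margin $\gamma k$. Up to absolute constants, there is a threshold at
$$\Gamma=\frac Nn\min\Big\{1,\ \frac{k}{n-N}\ln\Big(1+\frac nN\Big)\Big\}.$$
For $\gamma$ above it, $O(n^2/N^2)$ examples give any fixed risk. Below it, every learner needs $\exp(\Omega(\Gamma^2k))$ examples, which is exponential in $n$ when $N/n$ and $k/n$ are fixed. For $k=n-N$ and $\sqrt{n\log n}\ll N\ll n$, the threshold is $(1+o(1))N/n$. Without a margin, and for $k\geq2$, the sample complexity is $\binom nk/\binom{n-N}k$ up to a factor $2^{O(\sqrt{n\log n})}$. When $k\ge2$ and $n-N$ are fixed, it drops from $\Theta(n^k)$ to $\Theta(n^{k-1})$ exactly when $2k-1$ features survive.

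**Keywords** feature deletion · feature redundancy · sample complexity · lower bounds

## 1 Introduction

A classifier can survive the loss of some features only if the others carry the same information. Dekel, Shamir and Xiao [8] study a setting in which the training examples are complete, and an adversary deletes a different set of features from each test instance. They name feature redundancy as a prerequisite for their approach. One of their experiments makes the notion concrete, using data that can be linearly separated by any 3 of its 40 features.

Their theorems concern a stronger property. Redundancy says that *for every* surviving set of features *there is* a good weight vector. The linear program and the Perceptron of [8] look for *one* weight vector that is good *for every* surviving set. It is natural to try to improve their results by assuming only redundancy.

The prospects look good. A perfect robust classifier exists, since we may choose the weights after seeing which features survive. Each complete training example is also an example for every deletion pattern, so the separator for any given pattern can be learned from $O(k)$ examples.

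We show that the improvement is possible in one range of parameters and impossible outside it. Above a certain margin, the two quantifiers can be exchanged, provided that we may first replace the features by their signs. A constant factor below that margin, no algorithm improves appreciably on guessing until its sample is very large. When the adversary's budget and $k$ are fixed fractions of the dimension, the sample complexity jumps from constant to exponential. The lower bounds allow arbitrary nonlinear classifiers and unlimited computation.

Related work is reviewed next. Sec. 2.1 defines the setting and states the threshold, Sec. 2.2 and Sec. 2.3 prove its two sides, and Sec. 2.4 finds the sharp constant in the case closest to [8]. Sec. 3 removes the margin assumption, and Sec. 4 contains closing remarks. Two technical lemmas are proved in the appendices.

### 1.1 Related Work

Adversarial deletion at classification time was studied in [9] and [8]. Training a separate model for each pattern is the reduced-model approach of [17]. The assumption that several views each determine the label is familiar from co-training [4], and [11] exploits redundancy in the form of low rank.

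The closest lower bound we know is that of Rostamizadeh, Agarwal and Bartlett [16]. They prove regret exponential in the dimension against linear predictors that depend on the pattern. Their learner never sees the deleted coordinates. The lower bounds of [1] and [13] also concern incomplete training data. Our training data is complete, and our problem is easy if the pattern is independent of the test instance.

In adversarially robust learning, [18] and [3] give gaps between standard and robust sample complexity that are polynomial in the dimension. The existence of a robust classifier implies learnability from few examples when the family of distributions has a small cover [6]. Our results show that this implication fails for redundant distributions, even at constant margin. VC classes are robustly learnable [14], and at the ordinary VC rate [10]. With one separator per set of $k$ features, this gives $O(k\binom nk)$ examples. Thm. 1(a) and Thm. 4(b) improve on that bound, while the upper bound in Thm. 3 is routine.

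Several tools are borrowed. Our hard distributions in Sec. 2 are finite samples from weakly informative product distributions, such as the Bernoulli model of [18]. We also use Maurey's sampling argument [15], the potential analysis of the Perceptron [7], and the leave-one-out argument for support vectors [19]. The standard probabilistic inequalities can be found in [5].

## 2 Redundancy with a Margin

We write $[n]=\{1,\dots,n\}$, and $\mathbf x_J$ for $\mathbf x$ with the coordinates outside $J$ set to zero. A $k$-set is a subset of $[n]$ of size $k$. We put $\operatorname{sign}(0)=0$, and classifiers break ties arbitrarily.

### 2.1 The Setting and the Threshold

Let $\mathcal D$ be a distribution on $[-1,1]^n\times\{\pm1\}$. The adversary may delete $N$ features, where $1\le N<n$. Throughout,
$$P=n-N,\qquad \rho=N/n,\qquad \ell=\ln(1+1/\rho),\qquad 1\le k\le P .$$
A classifier $h$ receives the surviving set $J$ and the vector $\mathbf x_J$. Its risk is
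$$\mathcal R(h)=\Pr_{(\mathbf x,y)\sim\mathcal D}\big(\exists J:\ |J|\ge P,\ h(J,\mathbf x_J)\ne y\big).$$
Revealing $J$ strengthens our lower bounds. The classifiers of this section do not use $J$, while those of Sec. 3 do. We usually represent an example by $\mathbf z=y\mathbf x$.

For $\gamma>0$, a set $Z\subseteq[-1,1]^n$ is *$(k,\gamma)$-redundant* if for every $k$-set $K$ there is a $\mathbf w\in[-1,1]^n$, supported on $K$, with $\langle\mathbf w,\mathbf z\rangle\ge\gamma k$ for all $\mathbf z\in Z$. A distribution is $(k,\gamma)$-redundant if $y\mathbf x$ lies almost surely in such a set. The property passes to subsets and to closed convex hulls. By the minimax theorem, it is equivalent to
$$\|\mathbf u_K\|_1\ge\gamma k\qquad\text{for all }\mathbf u\in\operatorname{conv}Z\text{ and all $k$-sets }K. \tag{1}$$
Averaging over $K$ gives $\|\mathbf u\|_1\ge\gamma n$.

For comparison, take unit feature values and no bias term in the linear program of [8, Eq. (3)]. It has zero loss on $Z$ when a single $\mathbf w$ satisfies
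$$\|\mathbf w\|_\infty\le C,\qquad \langle\mathbf w,\mathbf z_J\rangle\ge |J|/P\quad\text{for all }\mathbf z\in Z,\ |J|\ge P. \tag{2}$$
Letting $\mathbf w$ depend on $J$ in Eq. (2) gives exactly $(P,\gamma)$-redundancy with $\gamma=1/(CP)$. The constraints for larger sets $J$ follow by averaging over their subsets of size $P$.

A learner maps $m\geq1$ independent complete examples to a classifier, possibly at random. Let $\mathcal E_m(k,\gamma)$ be the infimum, over learners, of the worst expected risk on a $(k,\gamma)$-redundant distribution. A random constant classifier has expected risk $1/2$.

**Theorem 1** *Let $\Gamma=\rho\min\{1,k\ell/P\}$.*

*(a) If $\gamma\ge33\Gamma$, then $\mathcal E_m(k,\gamma)\le\lceil\rho^{-2}\rceil/m$, and a learner with running time $O(mn)$ attains this bound. Moreover, for every $(k,\gamma)$-redundant set $Z$, Eq. (2) is feasible with $C=3/(\rho P)$, either for $Z$ or for its set of coordinatewise sign vectors.*

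*(b) If $\gamma\le2^{-16}\Gamma$, then $\mathcal E_m(k,\gamma)\ge\frac12-9m\exp(-2^{-33}\Gamma^2k)$.*

An ordinary margin of order $\rho n$ on the full feature set already absorbs $N$ deletions. Redundancy therefore lowers the required margin by more than a constant factor only when $k\ll P/\ell$. The gain can then be large. For $N=n/2$, a value of $\gamma$ of order $k/n$ is enough.

### 2.2 A Perceptron with a Fallback Vote

The key observation is that a point of small norm in the convex hull of the data reveals the signs of most features, on every example.

**Lemma 1** *Let $Z$ be convex and $(k,\gamma)$-redundant, with $\gamma\ge33\Gamma$. If $\mathbf u\in Z$ and $\|\mathbf u\|_1\le2N$, then for all $\mathbf z\in Z$ and $|J|\ge P$,*
$$\sum_{j\in J}\operatorname{sign}(u_j)\operatorname{sign}(z_j)>|J|/3 .$$

*Proof* Let $A=\{j:u_jz_j\le0\}$. The sum is at least $|J|-2|A|$, so it suffices to show that $|A|<P/3$. Note that $\gamma\le\|\mathbf u\|_1/n\le2\rho$.

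Give $[0,1]$ the measure $d\mu=ds/(s+\rho)$, whose total mass is $\ell$. Let
$$I_j=\{s\in[0,1]:\ |(1-s)u_j+sz_j|<\gamma\}.$$
By Eq. (1), every $s$ lies in fewer than $k$ of these sets. Hence $\sum_j\mu(I_j)<k\ell$.

Fix $j\in A$, and put $a=|u_j|$ and $d=|u_j|+|z_j|\le2$. Then $I_j=\{s\in[0,1]:|a-sd|<\gamma\}$. We claim that
$$\mu(I_j)\ge\frac{\gamma}{a+4\rho}. \tag{3}$$
If $d<\gamma$, then $\mu(I_j)=\ell>1/2\ge\gamma/(4\rho)$. Otherwise, $I_j$ is the intersection of $[0,1]$ with an interval of center $a/d\in[0,1]$ and radius $\gamma/d\le1$. It has length at least $\gamma/d$, and on it
$$s+\rho\le(a+\gamma+\rho d)/d\le(a+4\rho)/d .$$
This proves Eq. (3).

Suppose that $|A|\ge P/3$. The average of $|u_j|$ over $A$ is then at most $\min\{1,6\rho/(1-\rho)\}\le7\rho$. Summing Eq. (3) and applying Jensen's inequality gives
$$k\ell>\frac{\gamma|A|}{11\rho}\ge\frac{\gamma P}{33\rho}.$$
Together with $\gamma\le2\rho$, this contradicts $\gamma\ge33\Gamma$. □

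To find either such a point or a large margin, we use a lazily projected version of the Perceptron in [8]. It has a step size $\eta>0$ and keeps a vector $\boldsymbol\theta$, initially zero. Its weights are $\mathbf w=[\eta\boldsymbol\theta]_{\pm1}$, where the brackets clip each coordinate to $[-1,1]$. On an example with $\langle\mathbf w,\mathbf z\rangle\le N$, it adds $\mathbf z$ to $\boldsymbol\theta$. On any other example, $N$ deletions cannot cause a mistake.

**Lemma 2** *After $t$ updates, $\|\boldsymbol\theta\|_1\le tN+\eta tn/2+n/(2\eta)$.*

*Proof* Let $\psi(s)=\int_0^s[\eta v]_{\pm1}\,dv$. Its derivative is $\eta$-Lipschitz, so an update increases $\sum_j\psi(\theta_j)$ by at most $\langle\mathbf w,\mathbf z\rangle+\eta n/2\le N+\eta n/2$. The lemma follows from $\psi(s)\ge|s|-1/(2\eta)$. □

*Proof of Theorem 1(a)* We may take $Z$ closed and convex. Run the Perceptron with $\eta=\rho$. If it reaches $T=\lceil\rho^{-2}\rceil$ updates, then $\mathbf u=\boldsymbol\theta/T$ lies in $Z$, and Lemma 2 gives $\|\mathbf u\|_1\le2N$. From then on, predict with the sign of $\sum_{j\in J}\operatorname{sign}(u_j)\operatorname{sign}(x_j)$. By Lemma 1, this classifier has zero risk.

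Thus there are at most $T$ rounds on which the adversary could fool the current classifier. That classifier is independent of the current example, so the expected risks of the $m$ successive classifiers sum to at most $T$. Output one of them uniformly at random.

For the second statement, suppose first that some $\mathbf u\in Z$ has $\|\mathbf u\|_1\le2N$. By Lemma 1, $(3/P)\operatorname{sign}(\mathbf u)$ satisfies Eq. (2) for the sign vectors. Otherwise, the minimax theorem gives $\mathbf w\in[-1,1]^n$ with $\langle\mathbf w,\mathbf z\rangle\ge2N$ on $Z$. Then $\langle\mathbf w,\mathbf z_J\rangle\ge N\ge\rho|J|$, and $\mathbf w/(\rho P)$ satisfies Eq. (2) for $Z$. □

### 2.3 The Lower Bound

Our hard distribution is supported on many random vectors. In each of them, about $N$ coordinates carry the label and the rest are symmetric noise.

For $i\in[M]$ and $j\in[n]$, let the $B_{ij}$ be Bernoulli variables with mean $\rho$. Let the $U_{ij}$ be identically distributed symmetric variables, and let the $\beta_j$ be identically distributed scales. All of these variables are independent. Define
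$$z_{ij}=f(B_{ij},\beta_jU_{ij})\in[-1,1], \tag{4}$$
where $f(0,\cdot)$ is an odd function.

**Lemma 3** *Let $a>0$ and $M=\lfloor e^a\rfloor$. If $\{\mathbf z_1,\dots,\mathbf z_M\}$ is $(k,\gamma)$-redundant with probability at least $1-e^{-a}$, then $\mathcal E_m(k,\gamma)\ge\frac12-9me^{-a}$.*

*Proof* We may assume that $e^a>18m$, so $M\ge e^a/2>4m$. Let $J_i=\{j:B_{ij}=0\}$ and $G=\{i:|J_i|\ge P\}$. A binomial distribution with an integer mean has that mean as its median [12]. Each index therefore lies in $G$ independently with probability at least $1/2$. By Chebyshev's inequality, $|G|\ge M/4$ with probability at least $1-4/M$. On this event, let $\mathcal D$ be the law of $(y\mathbf z_i,y)$, with $i\in G$ and $y\in\{\pm1\}$ uniform and independent.

Condition on $B$ and $\beta$. With probability at least $1-4m/M$, the test index $i$ is not among the training indices. Let the adversary keep $J_i$. The vector $(\mathbf z_i)_{J_i}$ is then symmetric and independent of the training set. The prediction is consequently independent of $y$, and is wrong with probability $1/2$.

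Discarding the realizations that are not redundant costs at most $e^{-a}$. For any learner, some redundant realization thus has expected risk at least
$$\tfrac12(1-4/M)(1-4m/M)-e^{-a}\ \ge\ \tfrac12-9me^{-a}.\qquad\square$$

It remains to make the random set redundant. By Eq. (1), no convex combination of its vectors may have many coordinates near zero. We spread the noise over many scales, so that any one combination is likely to be near zero at only a few of them. This produces the factor $\ell$ in $\Gamma$.

**Lemma 4** *Let $B_i$ be Bernoulli with mean $\rho$, let $U_i$ be uniform on $[-1,1]$, and let $\ln(4\beta)$ be uniform on $[-\ell/2,0]$, all independent. For every probability vector $\boldsymbol\lambda$ and every $0<r\le\rho/4$,*
$$\Pr\Big(\Big|\sum_i\lambda_i(B_i+\beta U_i)\Big|\le r\Big)\le\frac{256(1-\rho)r}{\rho\ell}.$$

The proof is in Appendix A.

*Proof of Theorem 1(b)* Take the distributions of Lemma 4 in Eq. (4). Put $g_{ij}=B_{ij}+\beta_jU_{ij}\in[-\frac14,\frac54]$ and $\mathbf z_i=\mathbf g_i/2$. Set
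$$r=2^{-13}\Gamma,\qquad L=\lceil8/r^2\rceil\le9/r^2,\qquad a=r^2k/72,\qquad M=\lfloor e^a\rfloor .$$
An *$L$-average* is an average of $L$ of the vectors $\mathbf g_i$, with repetitions allowed.

Fix the indices of an $L$-average. Its coordinates are independent. By Lemma 4, the expected number of them in $[-r,r]$ is at most $256Pr/(\rho\ell)\le k/32$. The Chernoff bound $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$ shows that this number reaches $k/4$ with probability at most $(e/8)^{k/4}\le e^{-k/4}$. There are at most $M^L\le e^{k/8}$ choices of indices. So, with probability at least $1-e^{-k/8}\ge1-e^{-a}$, every $L$-average has fewer than $k/4$ coordinates in $[-r,r]$. Assume this event.

Suppose that a convex combination $\mathbf u=\sum_i\lambda_i\mathbf g_i$ has at least $k/2$ coordinates in $[-r/2,r/2]$. Draw $L$ indices independently from $\boldsymbol\lambda$, and let $\mathbf u'$ be the resulting $L$-average. Each $u_j'$ has mean $u_j$ and variance at most $1/L$, so
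$$\Pr(|u'_j-u_j|>r/2)\le4/(Lr^2)\le1/2 .$$
Some outcome $\mathbf u'$ therefore has at least $k/4$ coordinates in $[-r,r]$, which is a contradiction.

Hence $\|\mathbf u_K\|_1\ge kr/4$ for every such $\mathbf u$ and every $k$-set $K$. By Eq. (1), the vectors $\mathbf z_i$ form a $(k,r/8)$-redundant set. Since $r/8=2^{-16}\Gamma$ and $a\ge2^{-33}\Gamma^2k$, Lemma 3 completes the proof. □

### 2.4 The Sharp Constant

We return to the case $k=P$, which is Eq. (2) with pattern-dependent weights. For small $\rho$, the ordinary margin argument turns out to be optimal, including its constant.

**Theorem 2** *Let $0<\epsilon<1$.*

*(a) If $\gamma\ge(1+\epsilon)\rho$, then $\mathcal E_m(P,\gamma)\le1/(\epsilon^2\rho^2m)$.*

*(b) If $\gamma\le(1-\epsilon)\rho$ and $\rho\le(\epsilon/64)^2$, then*
$$\mathcal E_m(P,\gamma)\ge\frac12-9m\exp\Big(-\frac{\epsilon^2N^2}{128\,n}\Big).$$
*This holds even when all features take values in $\{\pm1\}$.*

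*Proof* For (a), run the Perceptron with $\eta=\epsilon\rho$. After $t$ updates, $\|\boldsymbol\theta\|_1\ge t\gamma n\ge(1+\epsilon)tN$. Lemma 2 gives $t\le(\epsilon\rho)^{-2}$, and we convert to a risk bound as before.

For (b), let $z_{ij}=1$ if $B_{ij}=1$, and let $z_{ij}$ be a uniform sign otherwise. This has the form of Eq. (4). Put
$$c=16\sqrt\rho,\quad \phi(t)=\min\{|t|,c\},\quad \delta=\epsilon\rho/4,\quad a=\delta^2n/8,\quad M=\lfloor e^a\rfloor .$$
Fix a probability vector $\boldsymbol\lambda$, and let $S=\sum_i\lambda_iz_{i1}$ and $s^2=\mathbb ES^2$. Note that $\mathbb ES=\rho$. We first show that
$$\mathbb E\phi(S)\ge\rho-16\rho^{3/2}. \tag{5}$$
If $s\le32\rho$, this follows from $\phi(t)\ge t-t^2/(4c)$.

Suppose that $s>32\rho$. The variable $\xi=z_{i1}-\rho$ satisfies $\mathbb E\xi^4\le(1+\rho)^2\mathbb E\xi^2\le3(\mathbb E\xi^2)^2$. Hence $W=S-\rho$ satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$. By the Minkowski and Cauchy–Schwarz inequalities,
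$$\mathbb ES^4\le\big(\rho+3^{1/4}\sqrt{\mathbb EW^2}\big)^4\le(1+\sqrt3)^2s^4\le8s^4 .$$
The Paley–Zygmund inequality gives $\Pr(|S|\ge s/2)\ge(3/4)^2/8\ge1/16$. Thus $\mathbb E\phi(S)\ge\min\{16\rho,c\}/16=\rho$, and Eq. (5) holds.

Next, let
$$\Delta=\sup_{\boldsymbol\lambda}\Big(\mathbb E\phi(S)-\frac1n\sum_j\phi\Big(\sum_i\lambda_iz_{ij}\Big)\Big).$$
The columns of $(z_{ij})$ are independent and identically distributed, and $\phi$ is 1-Lipschitz. Let $\sigma_j$ be independent uniform signs. Symmetrization, contraction and the maximal inequality for finite classes give
$$\mathbb E\Delta\le\frac2n\,\mathbb E\max_i\sum_j\sigma_jz_{ij}\le2\sqrt{\frac{2\ln M}{n}}\le\delta .$$
Changing one column changes $\Delta$ by at most $1/n$. By McDiarmid's inequality, $\Delta\le2\delta$ with probability at least $1-e^{-2\delta^2n}\ge1-e^{-a}$.

On this event, every $\mathbf u$ in the convex hull of the $\mathbf z_i$ and every $P$-set $J$ satisfy
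$$\|\mathbf u_J\|_1\ge\sum_j\phi(u_j)-cN\ge n\big(\rho-32\rho^{3/2}-2\delta\big)\ge(1-\epsilon)\rho n\ge\gamma P .$$
Eq. (1) and Lemma 3 now give (b). □

In the parameters of [8], for $\sqrt{n\log n}\ll N\ll n$, the transition from polynomial to superpolynomial sample complexity occurs at $CN=1+o(1)$.

## 3 Redundancy without a Margin

The experiment in [8] describes redundancy through separability alone. Accordingly, call $Z\subseteq[-1,1]^n$ *$k$-redundant* if for every $k$-set $K$ some $\mathbf w$ supported on $K$ has $\langle\mathbf w,\mathbf z\rangle>0$ for all $\mathbf z\in Z$. Let $\mathcal E_m(k)$ be the corresponding minimax risk.

**Theorem 3** *Let $2\le k\le P$ and $R=\binom nk/\binom Pk$. Then*
$$\frac1{16}\min\Big\{1,\ \frac{2^{-4\sqrt{n\log_2n}}\,R}{m}\Big\}\le\mathcal E_m(k)\le\frac{2(k+1)R}{m}.$$

Since $R\ge e^{\rho k}$, this identifies the exponential growth rate of the sample complexity when $k$ and $N$ are proportional to $n$. The next theorem is sharper when few features survive.

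**Theorem 4** *Let $2\le k\le P$.*

*(a) If $P\le2k-2$, then*
$$\frac1{16}\min\Big\{1,\ \frac{\binom nk}{\binom Pk^2m}\Big\}\le\mathcal E_m(k)\le\frac{2(k+1)}m\binom nk .$$

*(b) If $P\ge2k-1$, then*
$$\frac1{16}\min\Big\{1,\ \frac{\binom n{k-1}}{\binom P{k-1}^2m}\Big\}\le\mathcal E_m(k)\le\frac{2k(k+1)}m\binom n{k-1}.$$

For instance, suppose that any three features suffice. A small constant risk takes $\Theta(n^3)$ examples if three or four features survive, and $\Theta(n^2)$ if any larger fixed number survive. For $k=P$, part (a) shows that the sample size must be at least proportional to the number $\binom nN$ of deletion patterns.

### 3.1 Lower Bounds

Consider vectors $\mathbf a_1,\dots,\mathbf a_M\in[-1,1]^n$ and sets $J_1,\dots,J_M$ of size at least $P$. For $\boldsymbol\sigma\in\{\pm1\}^M$, obtain $\mathbf z_i$ from $\mathbf a_i$ by multiplying its coordinates in $J_i$ by $\sigma_i$. Call the family *flippable* if $\{\mathbf z_1,\dots,\mathbf z_M\}$ is $k$-redundant for every $\boldsymbol\sigma$.

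For $k\ge2$ there is always a flippable family of size two. Take $(1,\dots,1)$ and $(1,2,\dots,n)/n$ with $J_1=J_2=[n]$. Their restrictions to any $k$-set are linearly independent.

**Lemma 5** *If a flippable family of size $M\ge2$ exists, then $\mathcal E_m(k)\ge\frac1{16}\min\{1,M/m\}$.*

*Proof* Choose $\boldsymbol\sigma$ uniformly. Generate $(y\mathbf z_i,y)$ with a uniform label $y$. Each index $i\ge2$ has probability $\pi=\min\{1/M,1/(2m)\}$, and index 1 has the remaining mass. A given $i\ge2$ is absent from the sample with probability at least $1/2$. In that case, keeping $J_i$ shows the classifier $y\sigma_i(\mathbf a_i)_{J_i}$, which is independent of $y$ given the sample. The expected risk is at least $(M-1)\pi/4\ge M\pi/8$. □

The following lemma, proved in Appendix B, turns set systems into flippable families.

**Lemma 6** *Let $1\le L<k$. Let $J_1,\dots,J_M$ be $P$-sets such that each $(k-L)$-set is contained in $J_i$ for at most $L$ indices $i$. Then there are vectors $\mathbf a_i$ that make the family flippable.*

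*Proof of the lower bound in Theorem 3* Put $s=\sqrt{n\log_2n}$ and $L=\lceil\sqrt{n/\log_2n}\,\rceil$. Then $n^L\le2^{2s}$ and $n/L\le s$. If $2^{-4s}R\le2$, use the family of size two. Otherwise $n^k\ge R>n^L$, so $t=k-L\ge1$.

Let $R_t=\binom nt/\binom Pt$, which is at least $R/n^L$. Draw $M=\lfloor2^{-n/L}R_t\rfloor\ge2^{-4s}R$ independent uniform $P$-sets. A fixed $t$-set lies in more than $L$ of them with probability at most $(M/R_t)^{L+1}<2^{-n}$. Some outcome therefore satisfies the hypothesis of Lemma 6, and Lemma 5 applies. □

*Proof of the lower bounds in Theorem 4* Take a maximal family of $P$-sets in which no $t$-set is covered twice. Each member shares $t$ or more elements with at most $\binom Pt\binom{n-t}{P-t}$ sets of size $P$. Hence the family has size at least
$$\frac{\binom nP}{\binom Pt\binom{n-t}{P-t}}=\frac{\binom nt}{\binom Pt^2}.$$
If its size is one, use the flippable family of size two instead. For (b), take $t=k-1$ and apply Lemma 6 with $L=1$, followed by Lemma 5.

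For (a), take $t=k$. Let $\mathbf a_i$ equal 1 outside $J_i$ and $\pm1/(2k)$ on $J_i$, with each sign used at most $k-1$ times on $J_i$. This is possible because $P\le2k-2$.

Fix $\boldsymbol\sigma$ and a $k$-set $K$, and give weight 1 to each feature in $K$. At most one $J_i$ contains $K$. If there is one, then $\mathbf z_i$ has a positive coordinate in $K$. Raise the weight of that coordinate to $k$, which makes $\langle\mathbf w,\mathbf z_i\rangle>0$. For every $i'$ with $K\not\subseteq J_{i'}$, we have $\langle\mathbf w,\mathbf z_{i'}\rangle\ge1-(2k-1)/(2k)>0$. The family is flippable, and Lemma 5 applies. □

### 3.2 Upper Bounds

For a finite set $S$ of vectors, let $\mathbf w_K(S)$ be the point of least Euclidean norm in $\operatorname{conv}\{\mathbf z_K:\mathbf z\in S\}$. If it is nonzero, its inner product with every point of $\operatorname{conv}S$ is positive.

**Lemma 7** *Let $S$ consist of a fixed finite set and $m'$ independent examples, and let $\mathbf z$ be a further independent example. Then*
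$$\Pr\big(\mathbf w_K(S)\ne\mathbf 0\ \text{ and }\ \langle\mathbf w_K(S),\mathbf z\rangle\le0\big)\le\frac{|K|+1}{m'+1}.$$

*Proof* By Carathéodory's theorem, $\mathbf w_K(S\cup\{\mathbf z\})$ is a convex combination of at most $|K|+1$ of the restricted points. Leaving out any other random example does not change it, so the event fails for that example. The bound follows by exchangeability. □

In particular, if the pattern is independent of the test instance, retraining on $k$ surviving features gives expected error at most $(k+1)/(m+1)$.

*Proof of the upper bounds in Theorem 3 and Theorem 4(a)* By redundancy, $\mathbf w_K(S)\ne\mathbf0$ for all $k$-sets $K$. Given $J$, take a majority vote of these separators over the $k$-subsets of the first $P$ elements of $J$. If the adversary can cause a mistake, then at least $\binom Pk/2$ of the $\binom nk$ separators fail on the test example. Apply Lemma 7 and Markov's inequality. □

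To save a factor of $n$, we show that $O(n^{k-1})$ separators generate all the ones we need, except on patterns where a vote of signs is always right.

*Proof of the upper bound in Theorem 4(b)* Let $S$ be the sample, let $S_0$ be its first $\lceil m/2\rceil$ examples, and put $Q=\operatorname{conv}S_0$. No point of $Q$ has $k$ zero coordinates. We write $I+j$ for $I\cup\{j\}$.

Call a $(k-1)$-set $I$ *null* if some point of $Q$ vanishes on $I$. For null $I$ and $j\notin I$, coordinate $j$ is never zero on the convex set $\{\mathbf u\in Q:\mathbf u_I=\mathbf0\}$. It therefore has a constant sign $\chi(I,j)$ there. Evaluating at a point of this set shows that
$$\operatorname{sign}(w_j)=\chi(I,j)\quad\text{if $\mathbf w$ is supported on $I+j$ and positive on $Q$.} \tag{6}$$

*A small family of separators.* Fix a $(k-2)$-set $F$ for which $V=\{c\notin F:F+c\text{ is null}\}$ has at least two elements. No coordinate in $V$ vanishes identically on the convex set $\{\mathbf u\in Q:\mathbf u_F=\mathbf0\}$, since that would give a point with $k$ zeros. Choose a point $\mathbf o$ in this set with $o_j\ne0$ for all $j\in V$. For $c\in V$, define
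$$A_F(c)=\{j\in V\setminus\{c\}:\ \chi(F+c,j)\,o_j<0\}.$$

Suppose that $A_F(c)$ is nonempty. Move along a segment to $\mathbf o$ from a point of $Q$ that vanishes on $F+c$. The coordinates in $V\setminus\{c\}$ that vanish along the way are exactly those of $A_F(c)$, and they do so one at a time. Let $p(c)$ be the first. At that moment, coordinate $c$ has the sign of $o_c$, and the coordinates in $V\setminus\{c,p(c)\}$ have their initial signs. Therefore
$$A_F(p(c))=A_F(c)\setminus\{p(c)\}. \tag{7}$$
Let $\mathcal K$ consist of all the sets $F+c+p(c)$, over all such $F$ and $c$. It depends only on $S_0$, and
$$|\mathcal K|\le(n-k+2)\binom n{k-2}=(k-1)\binom n{k-1}.$$

We claim that if $j\in A_F(c)$, then some positive combination of vectors $\mathbf w_K(S)$ with $K\in\mathcal K$ is supported on $F+c+j$. By Eq. (7), the sequence $c_0=c$, $c_{i+1}=p(c_i)$ has distinct terms and reaches $j$. By Eq. (6), the separator for $F+c_i+c_{i+1}$ has the sign of $\mathbf o$ at $c_i$ and the sign of $-\mathbf o$ at $c_{i+1}$. We can thus choose positive coefficients, one after another, that cancel every intermediate coordinate. This proves the claim.

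Call a test example $\mathbf z$ *good* if it has a positive inner product with $\mathbf w_I(S_0)$ for every non-null $(k-1)$-set $I$, and with $\mathbf w_K(S)$ for every $K\in\mathcal K$. We apply Lemma 7 to the first group directly, and to the second conditionally on $S_0$. The probability that $\mathbf z$ is not good is at most
$$\frac2m\big(k+(k+1)(k-1)\big)\binom n{k-1}\le\frac{2k(k+1)}m\binom n{k-1}.$$

*The classifier.* Given $J$, use the first of the following rules that applies.

1. If $J$ contains a non-null $(k-1)$-set $I$, predict with $\mathbf w_I(S_0)$.
2. If $J$ contains a set $F+c+j$ with $j\in A_F(c)$, predict with the combination from the claim.
3. Otherwise, $\chi(F+c,j)$ does not depend on $c$ when all the indices lie in $J$. Exchanging one element at a time shows that $\chi(I,j)$ has the same value $\chi_j$ for all $(k-1)$-sets $I\subseteq J\setminus\{j\}$. Predict with the sign of $\sum_{j\in J}\chi_j\operatorname{sign}(x_j)$.

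The first two rules are correct on good examples. In the third case, apply Eq. (6) to the true separator of the distribution on a $k$-set $K\subseteq J$. Its coordinates have the signs $\chi_j$, so almost surely some $j\in K$ has $\chi_jz_j>0$. This holds for every such $K$. Hence at most $k-1$ elements of $J$ have $\chi_jz_j\le0$. Since $|J|\ge2k-1$, the vote is correct. □

## 4 Discussion

The use of one weight vector for all deletion patterns in [8] may look like a computational convenience. Thm. 1 shows that, in the worst case, something close to it is statistically necessary. When $N$ and $k$ are fixed fractions of $n$, there are two regimes, separated by a constant factor in the margin. In the first, the linear program of [8] has zero loss on the features or on their signs. In the second, no algorithm learns from a subexponential sample. The difficulty comes from the adversary's freedom to choose a new pattern for each instance.

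The constants in Thm. 1 are far apart, and we have found the sharp constant only in the regime of Thm. 2. Our lower bounds carry over to any model that includes ours, such as one that allows general feature values, bias terms or label noise. We have not extended the upper bounds to those models. It also remains open when the passage to signs in Thm. 1(a) can be avoided.

## A Proof of Lemma 4

Put $X=\sum_i\lambda_iB_i$, $Y=\sum_i\lambda_iU_i$ and $\tau=\|\boldsymbol\lambda\|_2\le1$. The variables $X$, $Y$ and $\beta$ are independent. The variable $X$ has mean $\rho$ and variance $\rho(1-\rho)\tau^2$. Let $E$ be the event $|X+\beta Y|\le r$.

Ball's theorem [2] states that every hyperplane section of the unit cube has volume at most $\sqrt2$. Hence $Y$ has a density bounded by $1/(\sqrt2\tau)$. We also have
$$\mathbb E[1/\beta]\le\frac8\ell\,e^{\ell/2}\le\frac8\ell\sqrt{2/\rho}.$$
It follows that
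$$\Pr(E\mid X)\le\frac{\sqrt2\,r}{\tau}\,\mathbb E[1/\beta]\le\frac{16r}{\tau\ell\sqrt\rho}. \tag{8}$$

Suppose first that $\rho\ge3/4$. Since $|\beta Y|\le1/4$ and $r\le1/4$, the event $E$ forces $X\le1/2$. By Chebyshev's inequality, this has probability at most $16(1-\rho)\tau^2$. Multiplying by Eq. (8) proves the lemma in this case.

Now suppose that $\rho<3/4$. We have
$$\Pr(X<\rho/2)\le2\,\mathbb E|X-\rho|/\rho\le2\tau/\sqrt\rho .$$
By Eq. (8), the part of $E$ on which $X<\rho/2$ has probability at most $32r/(\rho\ell)$.

For the other part, fix $X\ge\rho/2$ and $Y$. The event $E$ forces $\beta|Y|\in[X-r,X+r]$. This confines $\ln\beta$ to an interval of length
$$\ln\frac{X+r}{X-r}\le\frac{2r}{X-r}\le\frac{8r}\rho,$$
which has probability at most $16r/(\rho\ell)$. Altogether,
$$\Pr(E)\le\frac{48r}{\rho\ell}\le\frac{192(1-\rho)r}{\rho\ell}.\qquad\square$$

## B Proof of Lemma 6

Choose numbers $c_{ij}\in[\frac12,1]$ that are algebraically independent over $\mathbb Q$. Let $e_{ij}=2j$ for $j\in J_i$, and $e_{ij}=0$ otherwise. Put $a_{ij}=c_{ij}\eta^{e_{ij}}$. We fix $\boldsymbol\sigma$ and a $k$-set $K$, and construct a separator for all sufficiently small $\eta>0$. There are finitely many pairs $(\boldsymbol\sigma,K)$, so one value of $\eta$ serves them all. Asymptotic notation below refers to $\eta\to0$.

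Let $T$ consist of the $k-L$ largest elements of $K$, and put $h=\min T-1$. Let $I=\{i:T\subseteq J_i\}$, so that $|I|\le L$. Choose $H\subseteq K\setminus T$ with $|H|=|I|$. Set $w_j=1$ on $T$ and $w_j=0$ outside $T\cup H$.

If $I$ is nonempty, consider the square matrix $A=(z_{ij})_{i\in I,\,j\in H}$. Let $\nu$ be the least exponent of $\eta$ among the terms of its determinant expansion. The coefficient of $\eta^\nu$ is a signed sum of distinct monomials in the $c_{ij}$, so it is nonzero. A term of the $(i,j)$ minor, multiplied by the $(i,j)$ entry, is a term of the determinant up to sign. Its exponent is therefore at least $\nu-e_{ij}\ge\nu-2h$. By Cramer's rule, the entries of $A^{-1}$ are $O(\eta^{-2h})$.

Define the weights on $H$ to be $\eta^{2h+1}A^{-1}\mathbf 1$. They are $O(\eta)$. For $i\in I$, every coordinate of $\mathbf z_i$ in $T$ is $O(\eta^{2h+2})$, and so
$$\langle\mathbf w,\mathbf z_i\rangle=\eta^{2h+1}+O(\eta^{2h+2})>0 .$$
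For $i\notin I$, the set $T\setminus J_i$ is nonempty, and each of its coordinates contributes at least $1/2$. All other coordinates contribute $O(\eta)$. Hence $\langle\mathbf w,\mathbf z_i\rangle>0$ in this case as well. □
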